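# The Transient Cost of Rejecting Periodic Disturbances Through Unknown Dynamics: An Order-Free Bound in the Noise-Free Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constants, how much transient error is unavoidable when $n$ sinusoids of known frequencies are rejected through an unknown stable single-input single-output plant. Measurements are noise-free, and the error is recorded for $2n$ samples before the controller is switched on. The cost is the subsequent error energy, averaged over the phases of the sinusoids. For plants whose gain lies between $1/K$ and $1$ at every frequency, with $K$ known, the best worst-case ratio to the known-plant optimum lies between $K^2$ and $1+9K^2$. The controller behind the upper bound needs no information about order, delay, damping, phase or zeros. If the order is at most $m$, the best ratio is $\Theta(\min\{K^2,m\})$. It falls to exactly $2$ if the controller is told either the magnitude response or the delay and the non-minimum phase zeros.

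## I. Introduction

Disk drives, helicopter rotors and active noise control systems must cancel tones of known frequency through dynamics that are poorly known. Shahsavari, Pan and Horowitz [1] proposed a plug-in controller for this task. It identifies and controls simultaneously, and it accepts non-minimum phase plants. Its convergence theorem assumes a model order, persistent excitation, rough magnitude information and a condition on the estimated phase. The theorem leaves a nonzero residual and does not bound the transient. In this paper we ask how small the transient of any such controller can be.

Earlier work on tone rejection falls into two groups. The first assumes a known plant. The least error energy is then an explicit function of the delay and the non-minimum phase zeros [2], [3], [4]. The second treats unknown plants, by estimating the frequency response [5], [6] or by otherwise removing the positive-real condition [7]. It establishes convergence, but does not compare the transient with that optimum.

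Comparisons with a known-plant optimum are studied in online control. The optimal competitive controller of [8] requires a model. For unknown systems, the guarantees of [9], [10] contain additive terms that grow with the horizon and depend on the dimension or the stability margin. A purely multiplicative bound [11] and an exact minimax peak [12] are known for scalar systems with one unknown parameter. These works allow noise, which our upper bounds do not. Even without noise, however, we know of no multiplicative bound that is uniform in the order and damping of the plant.

This paper provides such a bound and shows that it is sharp up to a constant factor. The model is that of [1] with the noise removed, and the cost is phase-averaged error energy. For plants with gain between $1/K$ and $1$, we prove the following.

* One controller comes within a factor $1+9K^2+\varepsilon$ of the known-plant optimum for all orders at once.
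* No controller beats the factor $K^2$. For disturbances with an integer period, this remains true when the frequency response is known exactly at every harmonic.
* With order at most $m$, the best factor is $\Theta(\min\{K^2,m\})$.
* Knowing either the minimum phase factor or the all-pass factor of the plant reduces the best factor to exactly $2$.

The first result also has a version, against gain-limited linear controllers, that needs the lower gain bound only at the harmonics.

Section II states the problem and Section III recalls the known-plant optimum. Section IV constructs the controller. Section V proves the lower bounds, and Section VI concludes.

## II. Problem Statement

Let $z$ denote the unit delay, written $q^{-1}$ in [1]. A *plant* is a real rational function $R(z)$ with $R(0)=0$ and no pole in $|z|\le1$. It is the transfer function from the plug-in input $u$ to the error $e$, and its order is its degree. The input is zero before time $0$, and

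$$
e=r+Ru,\qquad r[k]=\sum_{i=1}^n\alpha_i\cos(\omega_ik+\delta_i). \tag{1}
$$

The frequencies $0<\omega_1<\dots<\omega_n<\pi$ are known. The amplitudes are fixed and not all zero. Put $p_i=\alpha_i^2/2$ and $P=\sum_ip_i$.

A *controller* $C$ is any rule that chooses $u[k]$, for $k\ge0$, from $e[-2n],\dots,e[k]$. We require only that, for each plant, the input be a measurable function of the phases. The $2n$ samples before time $0$ determine $r$ through a Vandermonde system. The remaining difficulty is therefore due to the plant alone.

Let $\mathbb E$ average over independent uniform phases $\delta_i$. The cost is

$$
J(C,R)=\mathbb E\sum_{k\ge0}e[k]^2 .
$$

We set $J=\infty$ unless $u$ is almost surely a bounded sequence. This excludes unstable inversion. The known-plant optimum is $J^*(R)=\inf_CJ(C,R)$.

For $K\ge1$, let $\mathcal P(K,m)$ be the set of plants of order at most $m$ that satisfy

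$$
1/K\le|R(z)|\le1\qquad\text{for }|z|=1 .
$$

The value $m=\infty$ allows every finite order. The upper bound $1$ only fixes the units of $u$. We study the *competitive ratio*

$$
\rho(K,m)=\inf_C\ \sup_{R\in\mathcal P(K,m)}\frac{J(C,R)}{J^*(R)} .
$$

None of the constants in our bounds on $\rho$ depends on $n$, the frequencies or the amplitudes.

## III. Mathematical Preliminaries and Notations

A sequence on $k\ge0$ is identified with the formal series $f=\sum_kf[k]z^k$, so that products are convolutions. We write $\|f\|$ for the $\ell_2$ norm and put $\|f\|_k^2=\sum_{l\le k}|f[l]|^2$. The relation $f\equiv_kg$ means that the coefficients $0,\dots,k$ agree. The Hardy spaces $H^2=\ell_2$ and $H^\infty$ have complex coefficients, and $\int$ denotes the mean over the unit circle.

Put $\zeta_i=e^{-j\omega_i}$, $c_i=\alpha_ie^{j\delta_i}$ and $\phi_i=1/(1-\bar\zeta_iz)$. Then $r=\sum_i\operatorname{Re}(c_i\phi_i)$, where the real part of a series is taken coefficientwise. If $f_0$ is real and $f_0,\dots,f_n$ do not depend on the phases, then

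$$
\mathbb E\Big\|f_0+\sum_i\operatorname{Re}(c_if_i)\Big\|^2=\|f_0\|^2+\sum_ip_i\|f_i\|^2 . \tag{2}
$$

The same identity holds for $\|\cdot\|_k$.

A plant with no zero on the unit circle factors as $R=IO$. Here $I$ is a real finite Blaschke product (the all-pass factor), and both $O$ and $1/O$ are stable. The factors are unique up to a common sign. The group delay of $I$ at $\omega_i$ is

$$
\tau_i=|I'(\zeta_i)|=\sum_{a}\frac{1-|a|^2}{|\zeta_i-a|^2},
$$

where $a$ runs over the zeros of $R$ in $|z|<1$, with multiplicity. The zero at the origin gives $\tau_i\ge1$. Define

$$
V_i^*=\frac{\overline{I(\zeta_i)}}{O},\qquad
\kappa_i=(1-RV_i^*)\phi_i=\big(1-\overline{I(\zeta_i)}\,I\big)\phi_i,\qquad
u^*=-\sum_i\operatorname{Re}(c_iV_i^*\phi_i).
$$

The following lemma is the classical performance limit of [2], [3], [4], in the form that we need.

**Lemma 1.** *Let $R$ have no zero on the unit circle. Then $\|\kappa_i\|^2=\tau_i$ and $J^*(R)=\sum_ip_i\tau_i\ge P$. Every controller with almost surely bounded input satisfies*

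$$
J(C,R)=J^*(R)+\mathbb E\|O(u-u^*)\|^2 . \tag{3}
$$

*Proof.* On the unit circle,

$$
I\,\overline{\kappa_i}=z\,\frac{I(z)-I(\zeta_i)}{z-\zeta_i}.
$$

The right side is analytic in the closed disc and vanishes at $0$. Hence $\kappa_i$ is orthogonal to $IH^2$.

If $I$ is one Blaschke factor with zero $a$, then $|\kappa_i|=(1-|a|^2)/(|1-\bar az|\,|\zeta_i-a|)$, which gives $\|\kappa_i\|^2=\tau_i$. If $I=I_1I_2$, then $\kappa_i=\kappa_i^{(1)}+\overline{I_1(\zeta_i)}I_1\kappa_i^{(2)}$, and this sum is orthogonal. The norm formula follows by induction.

Let $u$ be bounded and put $f=O(u-u^*)$. Then $f$ is real and analytic in the open disc, and

$$
e=\sum_i\operatorname{Re}(c_i\kappa_i)+If .
$$

Since $|I|\ge1/2$ near the circle, $e\in H^2$ if and only if $f\in H^2$. In that case the two terms are orthogonal and $\|If\|=\|f\|$. By (2), $J(C,R)=\sum_ip_i\tau_i+\mathbb E\|f\|^2$. The bounded input $u^*$ makes the last term zero. ∎

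## IV. Adaptive Control Synthesis

### A. Error Dynamics

Suppose that $u[0]=\eta\ne0$. By (1),

$$
R[k]=\frac1\eta\Big(e[k]-r[k]-\sum_{l=1}^{k-1}R[l]\,u[k-l]\Big). \tag{4}
$$

At time $k$ the controller therefore knows the impulse response up to lag $k$. By (3), its task is to follow each sequence $V_i^*\phi_i$ with small total squared error.

A finite part of the impulse response does not determine $I$ or $O$. A plant can look minimum phase for an arbitrarily long time and then reveal many zeros inside the disc. Without an order bound, such revisions can occur arbitrarily often, and their costs must not accumulate.

We isolate the problem as follows. Two arbitrary complex sequences $d$ and $s$ are revealed one term at a time. In the application, $d=\phi_i$ and $s=R\phi_i$. The filters $M$ and residuals $N$ that agree with the data at time $k$ form the set

$$
\mathcal X_k=\{(M,N)\in H^\infty\times H^2:\ \|M\|_\infty\le K,\ \ N\equiv_kd-Ms\}.
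$$

These sets are convex and decreasing. They are nonempty, because we may take $M=0$ and let $N$ be a truncation of $d$.

For two pairs $x=(M,N)$ and $x'=(M',N')$, put

$$
W(x,x')=NM'-MN'\in H^2 .
$$

When both pairs agree with the data, the sequence $s$ cancels from this determinant:

$$
W(x,x')\equiv_k(M'-M)\,d\qquad\text{for }x,x'\in\mathcal X_k . \tag{5}
$$

Thus $\|W\|$ bounds the disagreement between the two proposed inputs over the entire past and the present sample.

### B. Parameter Adaptation Algorithm

We now need a function that is comparable to $\|N\|^2$ and whose convexity dominates $\|W\|^2$. For $\|M\|_\infty\le K$, define

$$
B(M,N)=\int\frac{18K^2|N|^2}{3-|M|^2/K^2},
\qquad\text{so that}\qquad
6K^2\|N\|^2\le B(M,N)\le9K^2\|N\|^2 . \tag{6}
$$

This form is modelled on the Bellman function for the Carleson embedding theorem [13]. Turning such a function into an online algorithm is the idea of the Burkholder method [14]. We also borrow the subtraction of past errors from $H^\infty$ estimation [15], and selection from nested consistent sets from [16].

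**Lemma 2.** *For $x,x'$ in the domain of $B$ and $0\le\theta\le1$,*

$$
B\big((1-\theta)x+\theta x'\big)\le(1-\theta)B(x)+\theta B(x')-\theta(1-\theta)\|W(x,x')\|^2 . \tag{7}
$$

*Proof.* For $y=(\mu,\nu)\in\mathbb C^2$ with $|\mu|\le1$, let $\beta(y)=|\nu|^2/(3-|\mu|^2)$. Given two such points $y_0,y_1$, put

$$
h_l=3-|\mu_l|^2,\qquad q=\nu_0/h_0,\qquad \Delta=\mu_1-\mu_0,\qquad \xi=\nu_1-qh_1 .
$$

Expanding $|\xi|^2$ and using $h_1=h_0-2\operatorname{Re}(\bar\mu_0\Delta)-|\Delta|^2$ gives

$$
\beta(y_1)=\ell(y_1)+\frac{|\xi|^2}{h_1}+|q|^2|\Delta|^2,
$$

where

$$
\ell(\mu,\nu)=2\operatorname{Re}(\bar q\nu)-|q|^2h_0+2|q|^2\operatorname{Re}\big(\bar\mu_0(\mu-\mu_0)\big).
$$

The function $\ell$ is real affine, depends only on $y_0$, and satisfies $\ell(y_0)=\beta(y_0)$.

The determinant $w(y_0,y_1)=\nu_0\mu_1-\mu_0\nu_1$ equals $q(h_0\mu_1-h_1\mu_0)-\mu_0\xi$. Moreover,

$$
|h_0\mu_1-h_1\mu_0|=\big|h_0\Delta+\mu_0(|\mu_1|^2-|\mu_0|^2)\big|\le(3+|\mu_0||\mu_1|)\,|\Delta| .
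$$

The Cauchy–Schwarz inequality yields

$$
|w(y_0,y_1)|^2\le\Big[(3+|\mu_0||\mu_1|)^2+|\mu_0|^2h_1\Big]\Big(|q|^2|\Delta|^2+\frac{|\xi|^2}{h_1}\Big).
$$

The square bracket equals $9+6|\mu_0||\mu_1|+3|\mu_0|^2$, which is at most $18$. Therefore

$$
\beta(y_1)\ge\ell(y_1)+\tfrac1{18}|w(y_0,y_1)|^2 . \tag{8}
$$

Now take $y_0=(1-\theta)y+\theta y'$. Then $|w(y_0,y)|=\theta|w(y,y')|$ and $|w(y_0,y')|=(1-\theta)|w(y,y')|$. Apply (8) with $y_1=y$ and with $y_1=y'$, and average with weights $1-\theta$ and $\theta$:

$$
(1-\theta)\beta(y)+\theta\beta(y')\ge\beta(y_0)+\tfrac1{18}\theta(1-\theta)|w(y,y')|^2 .
$$

Substitute $y=(M/K,N)$ and $y'=(M'/K,N')$, multiply by $18K^2$, and integrate over the circle. ∎

The adaptation algorithm produces a sequence $v$. Given $v[0],\dots,v[k-1]$, it sets

$$
\begin{aligned}
\Psi_k(M,N)&=B(M,N)-\sum_{l<k}\big|(Md)[l]-v[l]\big|^2,\\
(M_k,N_k)&\in\operatorname*{arg\,min}_{\mathcal X_k}\Psi_k,\qquad v[k]=(M_kd)[k].
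\end{aligned} \tag{9}
$$

Step $k$ uses only the coefficients $0,\dots,k$ of $d$ and $s$.

**Lemma 3.** *The problem in (9) is convex and has a minimizer. For every $V\in H^\infty$ with $\|V\|_\infty\le K$ and every $k$,*

$$
\|v-Vd\|_k\le3K\,\|d-Vs\|_k . \tag{10}
$$

*Proof.* The set $\mathcal X_k$ is closed and convex in $H^2\times H^2$. The function $B$ is convex by Lemma 2 and lower semicontinuous by Fatou's lemma, so it is weakly lower semicontinuous. The subtracted sum is a continuous function of finitely many coefficients of $M$, so it is weakly continuous and bounded on $\mathcal X_k$. By (6), minimizing sequences are bounded. A minimizer $x_k=(M_k,N_k)$ therefore exists.

Let $x,x'\in\mathcal X_k$, and put $D=(M'-M)d$ and $x_\theta=(1-\theta)x+\theta x'$. The subtracted sum is quadratic. Its value at $x_\theta$ is the weighted average of its endpoint values minus $\theta(1-\theta)\sum_{l<k}|D[l]|^2$. By (5), $\|W(x,x')\|^2\ge\sum_{l\le k}|D[l]|^2$. Hence (7) gives

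$$
\Psi_k(x_\theta)\le(1-\theta)\Psi_k(x)+\theta\Psi_k(x')-\theta(1-\theta)|D[k]|^2 .
$$

This proves convexity.

Take $x=x_k$, so that $\Psi_k(x_\theta)\ge\Psi_k(x_k)$ and $D[k]=(M'd)[k]-v[k]$. Divide by $\theta$ and let $\theta\downarrow0$. The result is

$$
\Psi_{k+1}(x')=\Psi_k(x')-\big|(M'd)[k]-v[k]\big|^2\ge\Psi_k(x_k)\qquad\text{for all }x'\in\mathcal X_k . \tag{11}
$$

Since $x_{k+1}\in\mathcal X_k$, the minima $\Psi_k(x_k)$ are nondecreasing. The first of them is $B(x_0)\ge0$. Thus (11) shows that $\Psi_{k+1}\ge0$ on $\mathcal X_k$.

Finally, let $N$ be the truncation of $d-Vs$ after its $k$th coefficient. Then $(V,N)\in\mathcal X_k$, and so

$$
\|v-Vd\|_k^2\le B(V,N)\le9K^2\|d-Vs\|_k^2 .\qquad∎
$$

### C. Control Synthesis

Run one copy of (9) for each harmonic, with $d=\phi_i$ and $s=R\phi_i$, and call its output $v_i$. Fix $\eta>0$ and apply

$$
u=\eta-\sum_i\operatorname{Re}(c_iv_i), \tag{12}
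$$

where the constant series $\eta$ is a single pulse at time $0$.

This law is causal. At $k=0$ the data constraint is $N[0]=1$, whatever the plant. The unique minimizer of $B$ is then $M=0$, $N=1$. Hence $v_i[0]=0$ and $u[0]=\eta$, and (4) supplies the coefficients needed at every later step. The sequences $v_i$ do not depend on the phases.

When every $R(\zeta_i)$ is nonzero, the ideal feedforward signal of [1] is

$$
u_A^*=-\sum_i\operatorname{Re}\big(c_i\phi_i/R(\zeta_i)\big).
$$

To cover plants with small gain away from the harmonics, we also use the benchmark

$$
J_K(R)=\sum_ip_i\inf_{\|V\|_\infty\le K}\|(1-RV)\phi_i\|^2 .
$$

By (2), $J_K(R)$ is at most the cost of any stabilizing linear time-invariant plug-in controller, started from rest, whose gain from $r$ to $u$ is at most $K$. That controller may be designed with full knowledge of $R$.

**Theorem 1.** *Let $C$ be the controller defined by (4), (9) and (12).*

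1. *Suppose that $\|R\|_\infty\le1$ and $|R(\zeta_i)|\ge1/K$ for all $i$. Then, for all amplitudes and phases, both $e$ and $u-u_A^*$ belong to $\ell_2$. Moreover,*
$$J(C,R)\le(1+3K)^2J_K(R)+\eta^2 .$$
2. *If $R\in\mathcal P(K,\infty)$, then*
$$J(C,R)\le(1+9K^2)J^*(R)+\eta^2 .$$

*Proof.* Letting $k\to\infty$ in (10) gives

$$
\|v_i-V\phi_i\|\le3K\|(1-RV)\phi_i\|\qquad\text{whenever }\|V\|_\infty\le K . \tag{13}
$$

For the constant $V=1/R(\zeta_i)$, the pole of $\phi_i$ cancels and the right side is finite. Hence $u-u_A^*\in\ell_2$, and in particular $u$ is bounded.

Since $\|R\|_\infty\le1$, every $V$ in (13) satisfies

$$
\|\phi_i-Rv_i\|\le\|(1-RV)\phi_i\|+\|V\phi_i-v_i\|\le(1+3K)\|(1-RV)\phi_i\| .
$$

Part 1 follows from (2), because $e=\eta R+\sum_i\operatorname{Re}\big(c_i(\phi_i-Rv_i)\big)$.

In part 2 we have $\|O\|_\infty\le1$ and $\|V_i^*\|_\infty\le K$. By (13) and Lemma 1, $\|v_i-V_i^*\phi_i\|^2\le9K^2\tau_i$. Equations (2) and (3) give

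$$
J(C,R)=J^*(R)+\eta^2\|O\|^2+\sum_ip_i\|O(v_i-V_i^*\phi_i)\|^2 . \tag{14}
$$

The right side is at most $(1+9K^2)J^*(R)+\eta^2$. ∎

**Remark 1.** The power $P$ is known at time $0$, and $P\le J^*(R)$. Taking $\eta^2=\varepsilon P$ therefore gives the ratio $1+9K^2+\varepsilon$ with no additive term. The only external excitation is the initial pulse.

**Remark 2.** The adaptation step tolerates errors in $s$. If $s$ is replaced by $s+\tilde s$, the bound in (10) increases by at most $3K^2\|\tilde s\|_k$. We claim no such robustness for the recovery of $r$ or for the deconvolution (4). Also, (9) is an infinite-dimensional program, and no bound on computation or memory is claimed.

## V. Worst-Case Study

### A. Plants With a Late Echo

The lower bounds use two plants that begin with the same small response. The first is minimum phase apart from one delay, and calls for a large input at once. The second returns that input as a large echo $t$ samples later.

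Fix $0<g<1$ and an integer $t\ge1$. Let $b_0$ be a real rational function with $b_0(0)=g$ and $0<\gamma\le|b_0|\le1$ on the closed disc. Define

$$
R_0=z\,b_0(z^t),\qquad R_1=z\,b_1(z^t),\qquad b_1(w)=\frac{g+w}{1+gw}.
$$

The plant $R_1$ is all-pass and has order $t+1$. Put

$$
Q=\sum_ip_i\frac{1-g^2}{|1+g\zeta_i^t|^2}\ \ge\ \frac{1-g}{1+g}\,P .
$$

**Lemma 4.** *We have $J^*(R_0)=P$ and $J^*(R_1)=P+tQ$. Every controller satisfies*

$$
\sqrt{t(g^{-2}-1)Q}\le\gamma^{-1}\sqrt{J(C,R_0)-J^*(R_0)}+\sqrt{J(C,R_1)-J^*(R_1)} . \tag{15}
$$

*Proof.* The all-pass factors are $z$ and $R_1$. Their group delays are $1$ and $1+t|b_1'(\zeta_i^t)|$, where $|b_1'(w)|=(1-g^2)/|1+gw|^2$. Lemma 1 gives the two optimal costs.

The optimal filters are $\bar\zeta_i/b_0(z^t)\equiv_{t-1}\bar\zeta_i/g$ for $R_0$, and the constants $\bar\zeta_i\overline{b_1(\zeta_i^t)}$ for $R_1$. We have

$$
g^{-1}-b_1(w)=\frac{1-g^2}{g(1+gw)} .
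$$

By (2), the optimal inputs therefore satisfy

$$
\mathbb E\|u_0^*-u_1^*\|_{t-1}^2=t(g^{-2}-1)Q .
$$

We may assume that both costs in (15) are finite. Since $R_0\equiv_tR_1$, induction on time shows that $C$ applies the same input $u$ to both plants up to time $t$. By (3),

$$
\mathbb E\|u-u_0^*\|_{t-1}^2\le\gamma^{-2}\big(J(C,R_0)-J^*(R_0)\big),\qquad
\mathbb E\|u-u_1^*\|_{t-1}^2\le J(C,R_1)-J^*(R_1).
$$

The triangle inequality gives (15). ∎

**Theorem 2.** *Let $K\ge1$ and $m\ge1$. For all frequencies and amplitudes as in Section II, the following hold.*

1. $\max\{2,K^2\}\le\rho(K,\infty)\le1+9K^2$.
2. $\frac18\min\{K^2,m\}\le\rho(K,m)\le\min\{1+9K^2,\ 1+2m\}$.
3. *A controller that has finite cost on the single plant $z/K$ has worst-case ratio at least $K^2$ over the all-pass plants.*
4. *Suppose that $\zeta_i^L=1$ for all $i$ and some integer $L\ge1$. Then every controller has worst-case ratio at least $K^2$ over those plants in $\mathcal P(K,\infty)$ that satisfy $R(\zeta_i)=\zeta_i$ for all $i$.*

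*Proof. Upper bounds.* The bound $1+9K^2$ follows from Theorem 1 as $\eta\to0$.

For the bound $1+2m$, apply the pulse $\eta$ and wait until time $2m$. The data then determine $R$. Indeed, the numerator of the difference of two candidates has degree at most $2m$ and vanishes to order $2m+1$ at the origin. Now apply the optimal input for the plant $z^{2m}R$, delayed by $2m$ samples. By Lemma 1 and (2), the cost is at most $J^*(R)+2mP+\eta^2$. Use $P\le J^*(R)$ and let $\eta\to0$.

*The lower bound $2$.* The plants $\pm z$ belong to every class $\mathcal P(K,m)$ and have $J^*=P$. They give the same $e[0]=r[0]$, and hence the same $u[0]$. Since $e[1]=r[1]\pm u[0]$, the average of the two costs is at least $2P$.

The remaining lower bounds are trivial for $K=1$, so let $K>1$.

*Part 3.* Take $b_0\equiv g=\gamma=1/K$. Then $R_0=z/K$ does not depend on $t$. Divide (15) by $\sqrt{P+tQ}$ and let $t\to\infty$. Since $tQ\to\infty$,

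$$
\liminf_{t\to\infty}\frac{J(C,R_1)}{J^*(R_1)}\ge K^2 .
$$

This also completes part 1.

*Part 2.* If $\min\{K^2,m\}\le16$, the lower bound $2$ suffices. Otherwise use the same two plants with $t=m-1$, and put $X=K^2-1$. Since $K>4$, we have $K^2+1\le2(K-1)^2$. Together with $P\le Q(K+1)/(K-1)$, this gives $(K^2+1)P\le2XQ$.

If a controller has ratio at most $\varrho$ on both plants, then (15) yields

$$
tXQ\le(\varrho-1)\big(K\sqrt P+\sqrt{P+tQ}\big)^2\le2(\varrho-1)(2X+t)Q .
$$

Thus $\varrho\ge1+\frac16\min\{X,t\}\ge\frac16\min\{K^2,m\}$.

*Part 4.* Put $\gamma=1/K$ and fix $g\in(\gamma,1)$. Let

$$
b_0(w)=\frac{1+\gamma}2+\frac{1-\gamma}2\cdot\frac{w+\lambda}{1+\lambda w},
$$

where $\lambda\in(-1,1)$ is chosen so that $b_0(0)=g$. This function maps the closed unit disc onto the disc with diameter $[\gamma,1]$, and $b_0(1)=b_1(1)=1$. When $L$ divides $t$, both $R_0$ and $R_1$ therefore belong to the stated class.

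If the worst-case ratio $\varrho$ is finite, then $J(C,R_0)\le\varrho P$ for all such $t$. Letting $t\to\infty$ in (15) as before gives $\varrho\ge g^{-2}$. Finally, let $g\downarrow1/K$. ∎

**Remark 3.** The simultaneous identification and control advocated in [1] is necessary for an order-free ratio. Let $K>1$ and $m\ge2$. Suppose that a controller keeps its input independent of the phases until the data single out one plant in $\mathcal P(K,m)$. On the plant $z/K$, the alternative $R_1$ with $t=m-1$ survives through time $m-1$. Hence $\mathbb E\,e[k]^2\ge P$ for $0\le k\le m$, and the ratio is at least $m+1$.

**Remark 4.** Prior magnitude information, which [1] also assumes, cannot be dropped from Theorem 1. By part 3, a controller with finite cost on every plant $gz$, $0<g\le1$, has an unbounded ratio on the all-pass plants.

**Remark 5.** The proofs of the lower bounds are unchanged for randomized controllers, with $\mathbb E$ also averaging over the randomization. Additive measurement noise that is independent of the phases, and whose law does not depend on the plant, is a special case. The lower bounds then apply to the energy of $r+Ru$, relative to the noise-free optimum $J^*$.

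### B. Partially Known Plants

The two plants in Lemma 4 differ both in magnitude and in their zeros inside the disc. The factor $K^2$ requires both kinds of uncertainty.

**Theorem 3.** *Suppose that the controller is told one of the following:*

1. *the function $|R|$ on the unit circle;*
2. *the zeros of $R$ in $|z|<1$ with their multiplicities, including the zero at the origin.*

*In either case, the infimum of the worst-case ratio over $\mathcal P(K,m)$ is exactly $2$, for every $K\ge1$ and $1\le m\le\infty$.*

*Proof.* The plants $\pm z$ have the same magnitude and the same zeros, so the lower bound $2$ persists.

For the upper bound we use (12) with different sequences $v_i$. It suffices that $v_i[0]=0$, that $v_i[k]$ be determined by $R[0],\dots,R[k]$ and the side information, and that

$$
\|O(v_i-V_i^*\phi_i)\|^2=\tau_i . \tag{16}
$$

The input is then bounded, and (14) gives $J\le2J^*+\eta^2$.

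In case 1, the magnitude determines $O$ once its sign is fixed. At time $k$ the controller knows $I=R/O$ up to lag $k$. It can therefore form $\sigma_i[k]=\sum_{l\le k}I[l]\zeta_i^l$. Define $v_i$ by

$$
(Ov_i)[k]=\overline{\sigma_i[k]}\,\phi_i[k].
$$

Since $(I\phi_i)[k]=\sigma_i[k]\phi_i[k]$, the $k$th coefficient of $O(v_i-V_i^*\phi_i)$ has modulus $|\sigma_i[k]-I(\zeta_i)|=|\kappa_i[k]|$. This proves (16).

In case 2, the zeros determine $I$ once its sign is fixed. Set

$$
v_i=\overline{I(\zeta_i)}^{\,2}\,\frac IO\,\phi_i .
$$

Let $I$ vanish to order $h$ at the origin. The data at time $k$ determine $O=R/I$ up to lag $k-h$, and hence $I/O$ up to lag $k$. Also $O(V_i^*\phi_i-v_i)=\overline{I(\zeta_i)}\,\kappa_i$, which proves (16).

In both cases $v_i[0]=0$, because $I(0)=0$. ∎

## VI. Conclusion

We studied the noise-free version of the problem in [1], for plants with gain between $1/K$ and $1$ and order at most $m$. Not knowing the plant multiplies the least phase-averaged error energy by $\Theta(\min\{K^2,m\})$ in the worst case. A model order, a phase condition and persistent excitation are unnecessary for the $O(K^2)$ bound. Prior knowledge of $K$ is necessary, and knowledge of either factor of the plant reduces the ratio to $2$.

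Three questions remain open: the exact value of $\rho(K,\infty)$, an efficient implementation of (9), and whether an order-free bound survives measurement noise of finite energy.
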